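\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\bx{\bar x}
\def\var{\operatorname{var}}
\def\dist{\operatorname{dist}}

\title{A characterization of the directional derivatives of maximal value functions with applications in minimax programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions can be the directional derivative of the maximal value function of a smooth concave program that satisfies Slater's condition and has a bounded solution set. For two parameters, a positively homogeneous function occurs if and only if it is Lipschitz and its derivative along the unit circle has finite $p$-variation for some $p<\infty$. The number of constraints needed is polynomially related to $p$. For any number of parameters, the functions that occur are characterized by a subgradient inequality of finite rank. They form a vector lattice containing every homogeneous function with a H\"older continuous gradient off the origin. In particular, with $C^\infty$ data the value function need not be a difference of convex functions, or even quasidifferentiable, at the solution of a nonconvex-concave minimax problem. This behavior is confined to a null set of parameters, outside of which the Wolfe dual estimate of Guo, Ye and Zhang is exact.
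\end{abstract}

\section{Introduction}

Optimality conditions and algorithms for minimax and bilevel problems depend on what kind of nonsmooth function the inner optimal value is. Consider the parametric program
\[
(P_x)\qquad \max_y\ f(x,y)\quad {\rm s.t.}\quad y\in\cF(x):=\{y\in\R^m: g(x,y)\le0\},
\]
with continuously differentiable $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^q$. Let $V(x)$ be its maximal value, $\cS(x)$ its solution set and $\cL(x,y,\lambda):=f(x,y)-\lambda^\top g(x,y)$ its Lagrangian. We call $(P_x)$ \emph{concave} if $-f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex. All solutions then share one set $\Sigma(x)$ of Karush-Kuhn-Tucker (KKT) multipliers. We call the program \emph{regular at $\bx$} if it is concave for all $x$ near $\bx$, Slater's condition holds for $(P_{\bx})$, and $\cS(\bx)$ is nonempty and bounded.

Guo, Ye and Zhang \cite{GYZ} point out that a maximal value function needs a different treatment from a minimal one, because the limiting subdifferential $\partial$ does not commute with a change of sign. For concave programs with $C^2$ data they pass to the Wolfe dual, a nonconvex minimization problem. Under compactness and constraint qualifications for both problems, they prove in \cite[Theorem 3.3]{GYZ} that
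\begin{equation}\label{wolfe}
\partial V(x)\subseteq\cW(x):=\left\{\nabla_x\cL(x,y,\lambda)+\nabla^2_{xy}\cL(x,y,\lambda)u:\ y\in\cS(x),\ \lambda\in\Sigma(x),\ u\in\Xi^1(x,y,\lambda)\right\},
\end{equation}
where
\[
\Xi^1(x,y,\lambda):=\{u:\ \nabla^2_{yy}\cL(x,y,\lambda)u=0,\ \ 0\le-\nabla_yg(x,y)^\top u-g(x,y)\perp\lambda\ge0\}.
\]
An upper estimate does not say what can actually happen. Our goal is to determine all first order behavior that $V$ can have. Which functions are of the form $V'(\bx;\cdot)$ for a regular program? Do they differ from those produced by minimal value functions of convex programs? And how often does \eqref{wolfe} lose information?

Two lines of earlier work are relevant. The first computes $V'(\bx;\cdot)$ for a given program. For regular programs,
\begin{equation}\label{gol}
V'(\bx;d)=\max_{y\in\cS(\bx)}\ \min_{\lambda\in\Sigma(\bx)}\nabla_x\cL(\bx,y,\lambda)^\top d
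\end{equation}
(Mills \cite{Mills}, Gol'shtein \cite{Gol}, Hogan \cite{Hogan}). For extensions see Gauvin and Dubeau \cite{GD}, Bonnans and Shapiro \cite{BS} and Bai and Ye \cite{BY}, and for directional subdifferentials see Mao and Ye \cite{MY}. The function \eqref{gol} is sublinear if the multiplier is unique, and superlinear if the solution is unique. One might therefore expect it always to be a difference of sublinear functions, that is, expect $V$ to be quasidifferentiable (Demyanov and Rubinov \cite{DR}).

The second line represents a given function. Every Lipschitz positively homogeneous function is a max-min of linear functions (Castellani \cite{Cas}), and even a saddle value of a family of linear functions (Gorokhovik and Trafimovich \cite{GT}). The index sets there carry no finite-dimensional concave-convex structure, so these results do not produce concave programs. Ashkenazi-Golan et al.\ \cite{ASZ} solve an inverse problem for games with polynomial payoffs in one parameter, where the value is piecewise rational. We know of no description of the class \eqref{gol}. We obtain the following results.

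\begin{itemize}
\item[(i)] For $n=2$, a positively homogeneous function $H$ is of the form \eqref{gol} if and only if $\vartheta\mapsto H(\cos\vartheta,\sin\vartheta)$ is a primitive of a function of finite $p$-variation for some $p<\infty$. A program with $q$ constraints gives every $p>4q+4$. Conversely, $O(p^3)$ bilinear constraints and a $C^\infty$ objective always suffice (Theorem \ref{two}).
\item[(ii)] For every $n$, the class is characterized by a subgradient inequality of finite rank (Theorem \ref{main}). It is the same for maximal and for minimal value functions (Corollary \ref{sym}), and it contains all homogeneous functions that are $C^{1,\alpha}$ off the origin (Theorem \ref{holder}). Quasidifferentiability fails already with two constraints (Example \ref{ex2}).
\item[(iii)] For every concave program with $C^2$ data, $\cW(x)$ has at most one element for almost every $x$. No constraint qualification or compactness is needed (Theorem \ref{ae}).
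\item[(iv)] If a fixed compact convex constraint $y\in Y$ is also allowed, the same conditions characterize the value function itself (Theorem \ref{withY}).
\end{itemize}

Section 2 introduces the finite rank inequality and constructs the kernel on which the realization results rest. Section 3 proves (i)--(iii). Section 4 treats minimax problems, and Section 5 lists what remains open.

\section{Preliminaries and preliminary results}

\subsection{Basic notation}

We write $\|\cdot\|$ for the Euclidean norm and $V'(\bx;d):=\lim_{\tau\downarrow0}(V(\bx+\tau d)-V(\bx))/\tau$. In bounds on ranks and on numbers of constraints, the constants in $O(\cdot)$ are absolute. For $p\ge1$ and a real function $\beta$ on a compact interval $J$, put
\[
\var_p(\beta;J):=\sup\Big\{\sum_{i=1}^k|\beta(s_i)-\beta(s_{i-1})|^p:\ s_0<\dots<s_k\ \text{in}\ J\Big\}.
\]
Let $\cV_p(J)$ be the set of primitives of functions $\beta$ with $\var_p(\beta;J)<\infty$. These classes increase with $p$, and $\cV_1(J)$ consists of the differences of Lipschitz convex functions. Membership in $\cV_p$ is preserved by smooth invertible changes of variable and by multiplication with smooth functions. It can be tested on the pieces of a finite subdivision of $J$.

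\subsection{Regular programs}

Suppose that $(P_{x'})$ is concave, $\lambda'\in\Sigma(x')$ and $y\in\cS(x)$. Then $V(x)\le\cL(x,y,\lambda')$ and $\cL(x',y,\lambda')\le V(x')$, so
\begin{equation}\label{basic}
V(x)-V(x')\le\cL(x,y,\lambda')-\cL(x',y,\lambda').
\end{equation}
The next lemma is classical \cite{Gol,Hogan}. We include a proof of the form that we use.

\begin{lema}\label{saddle}
Let the program be regular at $\bx$. Then $\cS(x)$ and $\Sigma(x)$ are nonempty and uniformly bounded near $\bx$. For every $d$ the derivative $V'(\bx;d)$ exists, and there is $(y_d,\lambda_d)\in\cS(\bx)\times\Sigma(\bx)$ with
\begin{equation}\label{sad}
\nabla_x\cL(\bx,y,\lambda_d)^\top d\le V'(\bx;d)\le\nabla_x\cL(\bx,y_d,\lambda)^\top d\qquad\forall(y,\lambda)\in\cS(\bx)\times\Sigma(\bx).
\end{equation}
\end{lema}
\begin{proof}
Take an open ball containing $\cS(\bx)$. There is $\eta>0$ such that
\[
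\min\{f(\bx,y)-V(\bx),-g_1(\bx,y),\dots,-g_q(\bx,y)\}\le-3\eta
\]
on its boundary. By convexity the ball contains a Slater point $\hat y$ with $f(\bx,\hat y)>V(\bx)-\eta$. For $x$ near $\bx$, the closed convex set $\{y\in\cF(x):f(x,y)\ge V(\bx)-2\eta\}$ contains $\hat y$ and misses the boundary. Hence $\cS(x)$ is nonempty and lies in the ball. Multipliers exist by Slater's condition, and they are uniformly bounded because $\cL(x,\hat y,\lambda)\le V(x)$.

By \eqref{basic}, $V$ is Lipschitz near $\bx$. Let $\tau_k\downarrow0$ be a sequence along which the difference quotients converge. Passing to a subsequence, we may assume that KKT pairs at $\bx+\tau_kd$ converge to a KKT pair $(y_d,\lambda_d)$ at $\bx$. Applying \eqref{basic} to $\bx$ and $\bx+\tau_kd$ in both orders gives \eqref{sad}, with the limit of the quotients in the middle. This limit is thus the saddle value \eqref{gol}, which does not depend on the sequence.
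\end{proof}

\subsection{Two-point subgradients of finite rank}

\begin{defi}\label{def}
Let $K\subseteq\R^n$ and $h:K\to\R$. A \emph{two-point subgradient of rank $r$} of $h$ is a map
\[
b(x,x')=\sum_{j=1}^r\mu_j(x')a_j(x),
\]
with $a_j:K\to\R^n$ and $\mu_j:K\to\R$ bounded, such that
\begin{equation}\label{tp}
h(x)-h(x')\le b(x,x')^\top(x-x')\qquad\forall x,x'\in K.
\end{equation}
We write $h\in\cR_r(K)$ if such a map exists, and put $\cR(K):=\bigcup_r\cR_r(K)$.
\end{defi}

No continuity of $a_j$ or $\mu_j$ is required. For $r=1$ and $\mu_1\equiv1$, \eqref{tp} is the subgradient inequality of convex analysis. Members of $\cR(K)$ are Lipschitz, and an affine substitution of the variable does not increase the rank.

\begin{lema}\label{lattice}
$\cR(K)$ is a vector space closed under pointwise maxima and minima.
\end{lema}
\begin{proof}
Sums and positive multiples are clear. If $b$ serves for $h$, then $-b(x',x)$ serves for $-h$. Splitting each $a_j$ into coordinates shows that it has rank $nr$. For $\max\{h_1,h_2\}$ use $\chi(x)b_1(x,x')+(1-\chi(x))b_2(x,x')$, where $\chi(x)=1$ if $h_1(x)\ge h_2(x)$ and $\chi(x)=0$ otherwise.
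\end{proof}

As in the usual max-min representations \cite{Cas}, the next proof attaches to each point a family of affine functions that are exact there. The finite rank inequality allows us to take the convex hull of these families without changing the value.

\begin{lema}\label{maxmin}
Let $K$ be bounded and $h\in\cR_r(K)$. Suppose that the values of $\mu=(\mu_1,\dots,\mu_r)$ lie in a polytope with $k$ vertices; one can always take $k=r+1$. Then there is a compact convex set $C$ of $k$-tuples $\ell=(\ell_1,\dots,\ell_k)$ of affine functions such that
\[
h(x)=\max_{\ell\in C}\ \min_{1\le i\le k}\ell_i(x)\qquad\forall x\in K.
\]
\end{lema}
\begin{proof}
Let $\mu^1,\dots,\mu^k$ be the vertices. For $e\in K$ define
\[
\ell_i^e(x):=h(e)+\sum_{j=1}^r\mu^i_j\,a_j(e)^\top(x-e).
\]
The tuples $\ell^e$ form a bounded set. Let $C$ be its closed convex hull, and fix $x\in K$. Since $\ell_i^x(x)=h(x)$ for all $i$, the maximum is at least $h(x)$.

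Write $\mu(x)=\sum_i\gamma_i\mu^i$ as a convex combination. By \eqref{tp}, for every $e\in K$,
\[
\sum_i\gamma_i\ell_i^e(x)=h(e)+b(e,x)^\top(x-e)\le h(x).
\]
The weights do not depend on $e$. Hence $\min_i\ell_i(x)\le\sum_i\gamma_i\ell_i(x)\le h(x)$ for every $\ell\in C$.
\end{proof}

\subsection{A monotone kernel of finite rank}

Adding a multiple of $x-x'$ to $b$ absorbs a quadratic error in \eqref{tp}. To absorb larger errors, we need a kernel of finite rank that has the sign of $s-t$ but is much larger than $|s-t|$.

The first step below is the known low rank approximation of the triangular matrix (see Alon et al.\ \cite{ALSV}). The second reuses the same coordinates at all scales, as in Assouad \cite{Assouad}. The resulting kernel is the central coordinate of an increment in a Heisenberg group; compare the vertical curves in Antonelli and Young \cite{AY}.

We use the lemma of Johnson and Lindenstrauss \cite{JL} in the following form. Given $M\ge2$ vectors of norm at most one and $\eta\in(0,1)$, some linear map into $\R^D$, with $D=O(\eta^{-2}\log M)$, changes each of their inner products by at most $\eta$.

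\begin{lema}\label{kernel}
For each $p\ge1$ there are $r=O(p^3)$ and bounded functions $u_j,v_j:[0,1)\to\R$ such that $\omega(s,t):=\sum_{j=1}^ru_j(s)v_j(t)$ is antisymmetric and
\[
\omega(s,t)\ge(s-t)^{1/p}\qquad\text{whenever } s>t.
\]
\end{lema}
\begin{proof}
Put $\nu:=\lceil10p\rceil$ and $N:=2^\nu$.

\emph{Step 1.} We find vectors $e_0,\dots,e_{N-1}\in\R^{2D}$, with $D=O(\nu^3)$, and an antisymmetric bilinear form $\Omega$ such that
\begin{equation}\label{Om}
1\le\Omega(e_i,e_j)\le3\qquad\text{for } i>j.
\end{equation}
Take orthonormal vectors $\varepsilon_w$ indexed by the binary words $w$ of length less than $\nu$. If $i$ has binary digits $i_1\dots i_\nu$, most significant first, put
\[
P_i:=\sum_{k:\,i_k=1}\varepsilon_{i_1\dots i_{k-1}},\qquad Q_i:=\sum_{k:\,i_k=0}\varepsilon_{i_1\dots i_{k-1}}.
\]
Only the first position at which $i$ and $j$ differ can contribute to $P_i^\top Q_j$. So this product is $1$ if $i>j$ and $0$ otherwise. The $2N$ vectors have norm at most $\sqrt\nu$. The Johnson-Lindenstrauss lemma with $\eta=1/(4\nu)$ gives $P_i',Q_i'\in\R^D$ with the same inner products up to an error of $1/4$. Then \eqref{Om} holds for $e_i:=(P_i',Q_i')$ and
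\[
\Omega((P,Q),(\tilde P,\tilde Q)):=2(P^\top\tilde Q-\tilde P^\top Q).
\]

\emph{Step 2.} Let $\rho:=1/32$. Write $s\in[0,1)$ in base $N$ as $s=\sum_{k\ge0}s_kN^{-k-1}$, with no infinite tail of digits $N-1$. Define
\[
z(s):=\sum_{k\ge0}\rho^ke_{s_k},\qquad A(s):=\sum_{0\le k<l}\rho^{k+l}\,\Omega(e_{s_k},e_{s_l}),
\]
\[
\omega_0(s,t):=\Omega(z(s),z(t))+A(s)-A(t).
\]
This kernel is antisymmetric and is a sum of $2D+2$ products of bounded functions. Let $s^+$ be obtained from $s$ by deleting the digit $s_0$. Then
\[
z(s)=e_{s_0}+\rho z(s^+),\qquad A(s)=\rho\,\Omega(e_{s_0},z(s^+))+\rho^2A(s^+).
\]
If $s_0=t_0$, the terms of order $\rho$ in $\omega_0(s,t)$ cancel, and
\begin{equation}\label{self}
\omega_0(s,t)=\rho^2\omega_0(s^+,t^+).
\end{equation}
Suppose instead that $s_0>t_0$. Put
\[
\kappa:=\sum_{(k,l)\ne(0,0)}\rho^{k+l}=(1-\rho)^{-2}-1=63/961.
\]
By \eqref{Om}, $\Omega(z(s),z(t))\ge1-3\kappa$ and $|A|\le3\kappa/2$. Hence $\omega_0(s,t)\ge1-6\kappa>1/2$.

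Now let $s>t$, and let $k$ be the first index with $s_k\ne t_k$. Then $s_k>t_k$ and $s-t\le N^{-k}$. Using \eqref{self} $k$ times gives
\[
2\omega_0(s,t)\ge\rho^{2k}=2^{-10k}\ge N^{-k/p}\ge(s-t)^{1/p}.
\]
So $\omega:=2\omega_0$ has the required properties.
\end{proof}

\begin{prop}\label{para}
Let $K\subset\R^n$ be bounded and $\alpha\in(0,1]$. Suppose that there are $M\ge0$ and a bounded map $\xi:K\to\R^n$ with
\[
h(x')\ge h(x)+\xi(x)^\top(x'-x)-M\|x'-x\|^{1+\alpha}\qquad\forall x,x'\in K.
\]
Then $h\in\cR_r(K)$ with $r=O(n\alpha^{-3})$.
\end{prop}
\begin{proof}
After a translation and a scaling, $K\subseteq[0,1)^n$. Take $\omega$ from Lemma \ref{kernel} with $p=1/\alpha$. Since $1+\alpha\le2$,
\[
\sum_{k=1}^n\omega(x_k,x_k')(x_k-x_k')\ge\sum_{k=1}^n|x_k-x_k'|^{1+\alpha}\ge\|x-x'\|^{1+\alpha}.
\]
So \eqref{tp} holds with $b(x,x'):=\xi(x)+M(\omega(x_1,x_1'),\dots,\omega(x_n,x_n'))^\top$.
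\end{proof}

\section{The directional derivative of the maximal value function}

We call $H:\R^n\to\R$ \emph{attainable} if $H=V'(\bx;\cdot)$ for some program that is regular at $\bx$. The dimensions $m$ and $q$ are finite but otherwise arbitrary. We first treat any $n$, then make the answer explicit for $n=2$, and finally consider almost every parameter of a fixed program.

\subsection{The case of any number of parameters}

All our realizations have the form
\begin{equation}\label{model}
\max_{t,a}\ t-\phi(a)\quad{\rm s.t.}\quad t-a_i^\top x\le0,\quad i=1,\dots,q,
\end{equation}
where $t\in\R$ and $a=(a_1,\dots,a_q)\in(\R^n)^q$. For a nonempty compact set $C\subset(\R^n)^q$, put
\[
H_C(d):=\max_{a\in C}\ \min_{1\le i\le q}a_i^\top d.
\]

\begin{lema}\label{smooth}
If $C$ is convex, there is a convex $C^\infty$ function $\phi$ such that \eqref{model} is regular at every $x$, $V(0)=0$, $V\ge H_C$ and $V'(0;\cdot)=H_C$.
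\end{lema}
\begin{proof}
Let $\psi(s):=\int_0^s(s-u)e^{-1/u}du$ for $s>0$ and $\psi(s):=0$ for $s\le0$. This function is $C^\infty$, convex and nondecreasing, and it grows quadratically. Let $\sigma_C$ be the support function of $C$, and let $\{v_j\}$ be dense in the unit sphere of $(\R^n)^q$. Put
\[
\phi(a):=\sum_{j\ge1}2^{-j}\psi\big(v_j^\top a-\sigma_C(v_j)\big).
\]
The series converges locally uniformly with all derivatives. So $\phi$ is $C^\infty$, convex and nonnegative, and its zero set is $C$. Finitely many of the $v_j$ already satisfy $\max_jv_j^\top a\ge\|a\|/2$ for all $a$. Hence $\phi(a)/\|a\|\to\infty$ as $\|a\|\to\infty$, and the solution sets of \eqref{model} are nonempty and bounded. Slater's condition holds at $(t,a)=(-1,0)$.

Clearly $V(0)=0$, and for $\tau>0$,
\[
V(\tau d)/\tau=\max_a\Big\{\min_ia_i^\top d-\phi(a)/\tau\Big\}\ge H_C(d).
\]
A maximizer $a^\tau$ satisfies $\phi(a^\tau)\le\tau(\|a^\tau\|\|d\|-H_C(d))$. So as $\tau\downarrow0$ the maximizers stay bounded and accumulate only in $C$. This gives $\limsup_{\tau\downarrow0}V(\tau d)/\tau\le H_C(d)$.
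\end{proof}

\begin{thm}\label{main}
For a positively homogeneous function $H:\R^n\to\R$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $H$ is attainable.
\item[\rm(b)] $H\in\cR(\R^n)$.
\item[\rm(c)] The restriction of $H$ to each facet $K$ of the cube $[-1,1]^n$ belongs to $\cR(K)$.
\item[\rm(d)] $H=H_C$ for a compact convex set $C$.
\item[\rm(e)] $H$ is attained at $\bx=0$ by a regular program \eqref{model} with $\phi\in C^\infty$.
\end{itemize}
A program with $q$ constraints in {\rm(a)} gives rank $q+1$ in {\rm(b)} and {\rm(c)}. Rank $r$ in {\rm(c)} gives $2n(r+1)$ constraints in {\rm(e)}.
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b). With the notation of Lemma \ref{saddle}, put
\[
b(d,d'):=\nabla_x\cL(\bx,y_d,\lambda_{d'})=\nabla_xf(\bx,y_d)-\sum_{i=1}^q(\lambda_{d'})_i\nabla_xg_i(\bx,y_d).
\]
This map has rank $q+1$, and its factors are bounded. By \eqref{sad}, $H(d)\le b(d,d')^\top d$ and $H(d')\ge b(d,d')^\top d'$. Subtraction gives \eqref{tp}.

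(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(d). Fix a facet $K$ and apply Lemma \ref{maxmin}. One of the linear forms $\pm d_j$ equals $1$ on $K$. Multiplying the constant term of each affine function by this form makes the function linear without changing it on $K$. We obtain a compact convex set $C_K\subset(\R^n)^{r+1}$ with $H_{C_K}=H$ on $K$, and hence on the convex cone $Q_K:=\R_+K$.

The $2n$ cones $Q_K$ cover $\R^n$, so $H$ is Lipschitz. Let $M$ be a common Lipschitz constant of the functions $H-H_{C_K}$. Then $H\le H_{C_K}+M\dist(\cdot,Q_K)$, with equality on $Q_K$. Therefore
\[
H=\min_K\big\{H_{C_K}+M\dist(\cdot,Q_K)\big\}.
\]
The sublinear function $M\dist(\cdot,Q_K)$ is the support function of a compact convex set $E_K$. So the function in braces equals $H_{C_K'}$, where
\[
C_K':=\{(a_1+v,\dots,a_{r+1}+v):\ a\in C_K,\ v\in E_K\}.
\]
Finally, $\min_KH_{C_K'}=H_C$ for the product $C:=\prod_KC_K'\subset(\R^n)^{2n(r+1)}$.

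(d)$\Rightarrow$(e) is Lemma \ref{smooth}, and (e)$\Rightarrow$(a) is trivial.
\end{proof}

Thus $C^\infty$ data produce exactly the same directional derivatives as $C^1$ data. Lemma \ref{lattice} gives a second consequence.

\begin{cor}\label{sym}
The attainable functions form a vector space closed under pointwise maxima and minima. In particular $H$ is attainable if and only if $-H$ is. Hence the maximal value functions $V$ of regular programs and the corresponding minimal value functions $-V$ have the same class of directional derivatives.
\end{cor}

\begin{thm}\label{holder}
Let $H$ be positively homogeneous, with a locally $\alpha$-H\"older continuous gradient on $\R^n\setminus\{0\}$, where $\alpha\in(0,1]$. Then $H$ is attained by a $C^\infty$ program \eqref{model} with $O(n^2\alpha^{-3})$ constraints.
\end{thm}
\begin{proof}
On each facet of the cube, Proposition \ref{para} applies with $\xi=\nabla H$. Now use Theorem \ref{main}.
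\end{proof}

\subsection{The case of two parameters}

For functions of one variable, finite rank turns out to be equivalent to finite $p$-variation of the derivative. Part (i) below uses the standard reparametrization by the $p$-variation (Chistyakov and Galkin \cite{CG}). Part (ii) excludes an alternating pattern, in the manner of Davenport and Schinzel \cite{DS}.

\begin{prop}\label{oned}
Let $J$ be a compact interval.
\begin{itemize}
\item[\rm(i)] For every $p\ge1$, $\cV_p(J)\subseteq\cR_r(J)$ with $r=O(p^3)$.
\item[\rm(ii)] For every $r\ge1$, $\cR_r(J)\subseteq\cV_p(J)$ whenever $p>4r$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $h$ be a primitive of $\beta$, and take $M>\var_p(\beta;J)$. Put
\[
\tau(s):=\var_p(\beta;J\cap(-\infty,s])/M.
\]
Then $\tau:J\to[0,1)$ is nondecreasing and $|\beta(s)-\beta(t)|^p\le M|\tau(s)-\tau(t)|$. With $\omega$ from Lemma \ref{kernel}, integration between $t$ and $s$ gives
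\begin{align*}
h(s)-h(t)&\le\beta(s)(s-t)+M^{1/p}|\tau(s)-\tau(t)|^{1/p}|s-t|\\
&\le\big[\beta(s)+M^{1/p}\omega(\tau(s),\tau(t))\big](s-t).
\end{align*}
The bracket is a two-point subgradient of rank $O(p^3)$.

(ii) Let $b(s,t)=\sum_{j=1}^r\mu_j(t)a_j(s)$ be a two-point subgradient of $h$. Put $\pi(s):=(a(s),\mu(s))\in\R^{2r}$ and $\beta(s):=b(s,s)$. For $s<t$ let $h[s,t]:=(h(t)-h(s))/(t-s)$. Then \eqref{tp} reads
\begin{equation}\label{chord}
b(s,t)\le h[s,t]\le b(t,s)\qquad\text{for } s<t.
\end{equation}

We first show that $h$ is a primitive of $\beta$. The graph of $\pi$ has at most countably many isolated points. For every other $s$ there are $t_k\to s$, $t_k\ne s$, with $\pi(t_k)\to\pi(s)$. By \eqref{chord} the corresponding difference quotients tend to $\beta(s)$. Since $h$ is Lipschitz, it is the primitive of $h'$, and $h'=\beta$ almost everywhere.

Next fix $\epsilon\in(0,1]$. The map $\pi$ is bounded, and $b(s,t)$ is bilinear in $\pi(s)$ and $\pi(t)$. Covering the range of $\pi$ by small cubes, we partition $J$ into at most $M\epsilon^{-2r}$ classes, with $M$ independent of $\epsilon$, such that
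\[
|b(s,t)-b(s',t')|\le\epsilon\qquad\text{if } s\sim s',\ t\sim t'.
\]
Here $\sim$ denotes membership in the same class. We claim that
\begin{equation}\label{abab}
s<t<s'<t',\quad s\sim s',\quad t\sim t'\qquad\Longrightarrow\qquad|\beta(s)-\beta(t)|\le6\epsilon.
\end{equation}
Put $b^-:=b(s,t)$ and $b^+:=b(t,s)$. By \eqref{chord},
\[
b^-\le h[s,t]\le b^+,\qquad b^+-\epsilon\le h[t,s']\le b^-+\epsilon,\qquad b^--\epsilon\le h[s',t']\le b^++\epsilon.
\]
Hence $b^-\le b^+\le b^-+2\epsilon$, and all three quotients lie in $[b^--\epsilon,b^-+3\epsilon]$. So do $h[s,s']$ and $h[t,t']$, which are convex combinations of them. Again by \eqref{chord}, $|h[s,s']-\beta(s)|\le\epsilon$ and $|h[t,t']-\beta(t)|\le\epsilon$. This proves \eqref{abab}.

Now take any $s_0<\dots<s_k$ in $J$. The intervals $[s_{i-1},s_i]$ with $i$ of a fixed parity are pairwise disjoint. By \eqref{abab}, those among them with $|\beta(s_i)-\beta(s_{i-1})|>6\epsilon$ have distinct ordered pairs of endpoint classes. So at most $2M^2\epsilon^{-4r}$ increments exceed $6\epsilon$. Using this for $\epsilon=2^{-l}$, $l\ge0$, we get
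\[
\sum_i|\beta(s_i)-\beta(s_{i-1})|^p\le2M^2\Big[(2\sup|\beta|)^p+6^p\sum_{l\ge0}2^{4r(l+1)-pl}\Big].
\]
For $p>4r$ the right side is finite, and it does not depend on the points $s_i$.
\end{proof}

\begin{thm}\label{two}
Let $H:\R^2\to\R$ be positively homogeneous, and put $h(\vartheta):=H(\cos\vartheta,\sin\vartheta)$. Then $H$ is attainable if and only if $h\in\cV_p([0,2\pi])$ for some $p<\infty$. More precisely:
\begin{itemize}
\item[\rm(i)] if $H$ is attained by a program with $q$ constraints, then $h\in\cV_p$ for every $p>4q+4$;
\item[\rm(ii)] if $h\in\cV_p$, then $H$ is attained by a $C^\infty$ program \eqref{model} with $O(p^3)$ constraints.
\end{itemize}
\end{thm}
\begin{proof}
We have $H(1,s)=\sqrt{1+s^2}\,h(\arctan s)$, and similar formulas hold on the other sides of the square $[-1,1]^2$. So $h\in\cV_p$ if and only if the restriction of $H$ to each side is in $\cV_p$. Both statements now follow from Theorem \ref{main} and Proposition \ref{oned}.
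\end{proof}

For any $n$, the same argument shows that the restriction of $V'(\bx;\cdot)$ to a segment lies in $\cV_p$ for $p>4q+4$. This bound does not depend on $m$.

\begin{ex}\label{ex1}
Let $\beta$ be $2\pi$-periodic with finite $p$-variation on a period. For an integer $k\ge1$,
\[
\int_0^{2\pi}|\beta(\vartheta+\pi/k)-\beta(\vartheta)|^pd\vartheta\le\frac{\pi}{k}\var_p(\beta;[0,4\pi]).
\]
A shift by $\pi/k$ reverses the sign of the $k$-th Fourier coefficient of $\beta$. So this coefficient is bounded by a constant times $k^{-1/p}$. For $\alpha\in(0,1)$ consider
\[
h_\alpha(\vartheta):=2+\sum_{j\ge1}2^{-j(1+\alpha)}\cos(2^j\vartheta),\qquad h_0(\vartheta):=2+\sum_{j\ge1}j^{-2}2^{-j}\cos(2^j\vartheta).
\]
Let $H_\alpha$ and $H_0$ be the corresponding positively homogeneous functions on $\R^2$.

The Weierstrass function $h_\alpha'$ is $\alpha$-H\"older, so $h_\alpha\in\cV_{1/\alpha}$. Its Fourier coefficients show that $h_\alpha\notin\cV_p$ for $p<1/\alpha$. Thus $H_\alpha$ is attainable with $O(\alpha^{-3})$ constraints, and every program attaining it has at least $1/(4\alpha)-1$ constraints. Since $h_\alpha\notin\cV_1$, $H_\alpha$ is not a difference of sublinear functions. So the value function is not quasidifferentiable at $0$. In particular it is not a difference of convex functions near $0$.

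The function $H_0$ is Lipschitz, and it is $C^1$ off the origin. But the Fourier coefficients of $h_0'$ show that $h_0$ lies in no $\cV_p$. No regular program attains $H_0$, whatever its size.
\end{ex}

The obstruction for $H_0$ comes from concavity. Indeed, let $h$ be any Lipschitz function on a bounded set, and let $w_1,\dots,w_{n+1}$ span a simplex containing the ball about $0$ whose radius is the Lipschitz constant. Then $h(x)=\max_e\min_i\{h(e)+w_i^\top(x-e)\}$. Using this formula in place of Lemma \ref{maxmin}, the proof of Theorem \ref{main} writes every Lipschitz positively homogeneous function as $H_C$ with $C$ compact, though possibly nonconvex. The limit in Lemma \ref{smooth} remains valid for any nonnegative $C^\infty$ function $\phi$ of superlinear growth with zero set $C$. So every such function occurs once the objective may be nonconcave.

With a single constraint, Slater's condition makes the multiplier unique, so $V'(\bx;\cdot)$ is sublinear. The next example shows that two constraints already destroy quasidifferentiability.

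\begin{ex}\label{ex2}
Let $h(s):=\sum_{j\ge1}4^{-j}\cos(2^js)$ on $[0,1]$. Put $\delta=|s-t|$ and apply the trapezoid rule on the interval between $s$ and $t$ to the derivative of the $j$-th term. The error is at most $\min\{2^j\delta^3/12,\ 2^{1-j}\delta\}$. Summing separately over $2^j\le1/\delta$ and $2^j>1/\delta$ gives
\[
h(s)-h(t)\le\tfrac12\big(h'(s)+h'(t)\big)(s-t)+5(s-t)^2.
\]
So $b(s,t)=[h'(s)/2+5s]+[h'(t)/2-5t]$ is a two-point subgradient. Its map $\mu(t)=(1,h'(t)/2-5t)$ takes values in a segment.

Lemma \ref{maxmin} with $k=2$ and Lemma \ref{smooth} give a regular $C^\infty$ program with $n=2$, $m=5$, $q=2$ and $V'(0;(1,s))=h(s)$ on $[0,1]$. The continuous function $h'$ has a finite derivative at no point (Hardy \cite{Hardy}), so it is not of bounded variation. Hence $V$ is not quasidifferentiable at $0$.
\end{ex}

\subsection{The case of almost every parameter}

The estimate \eqref{wolfe} can be poor even where $V$ is $C^1$. For $f(x,y)=xy-y^4$ without constraints, $\partial V(0)=\{0\}$ while $\cW(0)=\R$. We show that this happens only on a null set.

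Genericity theorems such as those of Spingarn and Rockafellar \cite{SR} and Drusvyatskiy and Lewis \cite{DL} obtain nondegeneracy from perturbations of the linear term or the right-hand side. Here the dependence on $x$ is arbitrary, and the program may be degenerate for every $x$.

We use two standard facts (Evans and Gariepy \cite{EG}). A convex function has a second order Taylor expansion almost everywhere, by Alexandrov's theorem. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree.

\begin{thm}\label{ae}
Let $f,g$ be $C^2$, and let $(P_x)$ be concave for all $x$ in an open set $U$. Then $\cW(x)$ has at most one element for almost every $x\in U$. If the program is regular at such a point $x$, then $V$ is strictly differentiable at $x$ and
\[
\partial V(x)=\cW(x)=\{\nabla V(x)\}.
\]
\end{thm}
\begin{proof}
\emph{Step 1: reduction to bounded multiplier sets.} For an integer $k\ge1$ consider the concave program
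\[
\max_{y,s}\ f(x,y)-ks\quad{\rm s.t.}\quad g_i(x,y)-s\le0\ \ (i=1,\dots,q),\quad-s\le0.
\]
Its multipliers sum to $k$. Let $\cW^k(x)$ be its set \eqref{wolfe}. If $(y,\lambda,u)$ produces an element of $\cW(x)$ and $k\ge\sum_i\lambda_i$, then $(y,0)$, $(\lambda,k-\sum_i\lambda_i)$ and $(u,0)$ produce the same element of $\cW^k(x)$. So any two elements of $\cW(x)$ lie in a common $\cW^k(x)$. For the first assertion we may therefore assume that every $\Sigma(x)$ is bounded.

\emph{Step 2: the null set.} For $I\subseteq\{1,\dots,q\}$ let $Z_I$ be the set of $(x,y)\in U\times\R^m$ at which the $g_i$, $i\in I$, vanish and have linearly independent gradients in $y$. By the implicit function theorem, $Z_I$ is covered by countably many charts $(x,v)\mapsto(x,\Psi(x,v))$. Here $(x,v)$ ranges over a product $B\times B'$ of open balls, and the chart extends as a $C^2$ chart to a neighborhood of the closure. For each chart put
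\[
W(x):=\max_{v\in\overline{B'}}f(x,\Psi(x,v)),\qquad x\in B.
\]
Then $W+M\|\cdot\|^2$ is convex for large $M$. So there is a null set outside which two properties hold. Every $W$ defined at $x$ has a second order Taylor expansion there, and any two of them with equal values at $x$ have equal gradients at $x$. Fix $x$ outside this set.

\emph{Step 3: vertex multipliers.} Let $y\in\cS(x)$, let $\lambda$ be a vertex of $\Sigma(x)$, and put $I:=\{i:\lambda_i>0\}$. Since $\lambda$ is a vertex, $(x,y)\in Z_I$. Write $y=\Psi(x,v)$ in a chart, and let $W$ be the function of that chart. On $Z_I$ we have $f=\cL(\cdot,\cdot,\lambda)$, and $y$ maximizes $\cL(x,\cdot,\lambda)$ by concavity. Hence $W(x)=V(x)$, and the nonnegative function
\[
\Theta(x',v'):=W(x')-\cL(x',\Psi(x',v'),\lambda)
\]
vanishes at $(x,v)$. So its gradient there is zero and its Hessian is positive semidefinite. As $\nabla_y\cL(x,y,\lambda)=0$, the first fact gives $\nabla W(x)=\nabla_x\cL(x,y,\lambda)$. For the same reason, second derivatives of $\Psi$ do not enter the Hessian.

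Let $u$ satisfy $\nabla^2_{yy}\cL(x,y,\lambda)u=0$ and $\nabla_yg_i(x,y)^\top u=0$ for $i\in I$. Then $u=D_v\Psi(x,v)e$ for some $e$, and the Hessian form of $\Theta$ vanishes at $(0,e)$. By semidefiniteness $(0,e)$ lies in the kernel of the Hessian. Pairing it with $(d,0)$ gives
\[
0=d^\top\nabla^2_{xy}\cL\,u+(D_x\Psi\,d)^\top\nabla^2_{yy}\cL\,u=d^\top\nabla^2_{xy}\cL\,u\qquad\forall d.
\]
Thus $\nabla^2_{xy}\cL(x,y,\lambda)u=0$.

\emph{Step 4: arbitrary multipliers.} Let $y\in\cS(x)$, $\lambda\in\Sigma(x)$ and $u\in\Xi^1(x,y,\lambda)$. Write $\lambda=\sum_j\gamma_j\lambda^j$ as a convex combination of vertices with all $\gamma_j>0$. If $\lambda_i^j>0$, then $\lambda_i>0$, and complementarity gives $\nabla_yg_i(x,y)^\top u=0$. The matrices $\nabla^2_{yy}\cL(x,y,\lambda^j)$ are negative semidefinite and their weighted average annihilates $u$, so each of them does. By Step 3,
\[
\nabla_x\cL(x,y,\lambda)+\nabla^2_{xy}\cL(x,y,\lambda)u=\sum_j\gamma_j\nabla W_j(x),
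\]
where the $W_j$ are chart functions with $W_j(x)=V(x)$. All such functions have the same gradient $\zeta$ at $x$. Hence $\cW(x)\subseteq\{\zeta\}$.

Finally, let the original program be regular at a point $x$ where $\cW(x)$ has at most one element. Since $0\in\Xi^1$, the map $\nabla_x\cL(x,\cdot,\cdot)$ is a constant $\zeta$ on the nonempty set $\cS(x)\times\Sigma(x)$. As $x',x''\to x$, the points of $\cS(x')\times\Sigma(x'')$ stay bounded and accumulate only in this set. So \eqref{basic}, used in both orders, gives
\[
V(x')-V(x'')=\zeta^\top(x'-x'')+o(\|x'-x''\|).
\]
This is strict differentiability, and it implies $\partial V(x)=\{\zeta\}$.
\end{proof}

\section{Applications in nonconvex-concave minimax problems}

\subsection{Inner problems with smooth constraints}

Consider $\min_{x\in\R^n}\max_{y\in\cF(x)}f(x,y)$. As in \cite{GYZ}, a solution in the sense of Stackelberg consists of a minimizer $\bx$ of $V$ and a point of $\cS(\bx)$. Such a minimizer may lie in the null set of Theorem \ref{ae}. In fact, optimality places no restriction on $V'(\bx;\cdot)$ other than its sign.

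\begin{cor}\label{stack}
Let $H$ be positively homogeneous. It equals $V'(\bx;\cdot)$ at a global minimizer $\bx$ of $V$, for some inner problem regular at $\bx$, if and only if $H\ge0$ and $H\in\cR(\R^n)$. The data can then be taken $C^\infty$, and the minimizer can be taken unique if $H>0$ off the origin.
\end{cor}
\begin{proof}
Necessity follows from optimality and Theorem \ref{main}. Conversely, Theorem \ref{main}(d) and Lemma \ref{smooth} give a program with $V'(0;\cdot)=H$ and $V\ge H\ge0=V(0)$.
\end{proof}

The function $H_\alpha$ of Example \ref{ex1} is positive off the origin. So there is a $C^\infty$ minimax problem, with a regular inner problem for every $x$, whose outer objective is not quasidifferentiable at its unique minimizer. Optimality conditions that presuppose weak convexity of $V$, a difference-of-convex decomposition or a quasidifferential therefore cannot cover this class of problems.

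\subsection{Inner problems with an additional convex set constraint}

Work on algorithms for coupled constraints usually keeps a fixed convex set $Y$ in the inner problem (e.g., Hu et al.\ \cite{HTWX}, Cao et al.\ \cite{CZZZ}). In this model the functions found above occur as the outer objective itself.

\begin{thm}\label{withY}
Let $X\subset\R^n$ be compact and convex. For $h:X\to\R$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] For all $x\in X$,
\[
h(x)=\max\{f(x,y):\ y\in Y,\ g(x,y)\le0\},
\]
where $Y\subset\R^m$ is compact and convex, $f$ and $g$ are $C^2$, $-f$ and all $g_i$ are convex in $y$, and for each $x\in X$ some $y\in Y$ has $g(x,y)<0$.
\item[\rm(b)] The same holds with $f$ linear and independent of $x$, and with $g$ affine in $x$ and in $y$ separately.
\item[\rm(c)] $h\in\cR(X)$.
\end{itemize}
These conditions hold for every $h\in C^{1,\alpha}(X)$, $\alpha\in(0,1]$. For $n=1$ they hold if and only if $h\in\cV_p(X)$ for some $p<\infty$.
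\end{thm}
\begin{proof}
(a)$\Rightarrow$(c). For $x\in X$ choose a solution $y(x)$. By Slater's condition, choose also $\lambda(x)\ge0$ with $\cL(x,y,\lambda(x))\le h(x)$ for all $y\in Y$. The function $x\mapsto\max_{y\in Y}\min_i(-g_i(x,y))$ is continuous and positive on $X$, and $f$ is bounded on $X\times Y$. Hence $\lambda(\cdot)$ is bounded. As in \eqref{basic}, and by Taylor's formula, there is $M$ with
\begin{align*}
h(x)-h(x')&\le\cL(x,y(x),\lambda(x'))-\cL(x',y(x),\lambda(x'))\\
&\le\big[\nabla_x\cL(x,y(x),\lambda(x'))+M(x-x')\big]^\top(x-x').
\end{align*}
The bracket is a two-point subgradient of finite rank.

(c)$\Rightarrow$(b). Take $C$ from Lemma \ref{maxmin}, and let $T$ exceed all $|\ell_i(x)|$ with $\ell\in C$ and $x\in X$. Put $y=(t,\ell)$, $Y=[-T,T]\times C$, $f=t$ and $g_i=t-\ell_i(x)$. The value is $h(x)$, and $t=-T$ is strictly feasible.

(b)$\Rightarrow$(a) is trivial. The last two assertions follow from Propositions \ref{para} and \ref{oned}.
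\end{proof}

For example, the primitive $h_\alpha$ of a Weierstrass function is the outer objective of a strictly feasible minimax problem with a scalar $x$, a linear objective and biaffine coupling constraints.

\section{Concluding remarks}

We characterized the directional derivatives of maximal value functions of regular concave programs, and we showed that the Wolfe dual estimate is exact almost everywhere. Two questions remain open. First, the number of constraints needed to attain every function of class $\cV_p$ in Theorem \ref{two} lies between $p/4-1$ and $O(p^3)$, and we do not know its order. Second, for $n\ge3$ our exact criterion is the inequality \eqref{tp}. H\"older continuity of the gradient is sufficient for it, and finite $p$-variation of the derivative along segments is necessary, but we have no equivalent condition in terms of a classical regularity class.

\end{document}
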